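# A Method of Types for Memoryless Sources Over Unknown Alphabets

Claude

*Autonomous unpublished manuscript*

***Abstract*—The pattern of a string records which of its symbols are equal and forgets their names. Every independent and identically distributed (i.i.d.) source gives equal probability to patterns with the same profile, and there are $2^{\Theta(\sqrt n)}$ profiles of length $n$. We show that far fewer classes do nearly the same job. Local power sums of the symbol counts divide the patterns into $2^{\tilde O(n^{1/3})}$ classes, and every i.i.d. source, over every alphabet, is within total variation $1/n$ of a distribution that is uniform on each class. The class is therefore an asymptotically sufficient statistic for all label-invariant inference.**

**We also determine the tradeoff between the size and the accuracy of such a statistic. For sources with at most $k$ symbols, $2\le k\le\infty$, and error $\epsilon\le 1/2$, the least number of bits from which the pattern's distribution can be reproduced is $\min\{k,\ n^{1/3}\log^{4/3}(n/\epsilon),\ n^{1/2}\}$, up to factors polylogarithmic in $n$. Finally, we show that, up to such factors, $n^{4/3}$ samples are necessary and sufficient to learn the distribution of length-$n$ patterns of an arbitrary i.i.d. source to small constant error.**

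***Index Terms*—Large and unknown alphabets, method of types, patterns, permanents, sufficient statistics, universal compression.**

## I. Introduction

Much of information theory over a fixed alphabet rests on one observation. The strings of length $n$ fall into polynomially many classes, their *types*, and every i.i.d. source is uniform on each class [1]. A string thus splits into a short part, which contains everything it says about the source, and a long part, which is pure noise. Universal codes, universal tests, and universal simulation schemes [2] all use this split.

When the alphabet is comparable in size to the sample, the type is no longer short. Orlitsky, Santhanam, and Zhang [3] proposed setting the symbols' names aside and studying the *pattern* that remains. They found that the role of the type passes to the *profile*, the multiset of symbol counts. Profiles are integer partitions, so the Hardy–Ramanujan count [4] bounded the redundancy of patterns by $O(\sqrt n)$, against a lower bound of order $n^{1/3}$. The profile has since become the standard sufficient statistic for estimating entropy, support size, and other label-invariant properties [5].

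The gap between the two exponents was later closed in favor of $1/3$. Shamir [6] proved a lower bound with this exponent for average redundancy. Acharya, Das, and Orlitsky [7] and Acharya *et al.* [8] matched it, up to logarithmic factors, on average and in the worst case.

This leaves a mismatch. The profile takes order $\sqrt n$ bits to write down, and its entropy can be that large [9], [10]. Yet it carries only about $n^{1/3}$ bits of information about the source. The redundancy proofs do not say where in the profile that information lies. Like the covering argument of Han and Shiragur [10], they group the *sources* into classes and tolerate the loss of a factor of about $2^{n^{1/3}}$ in probability. Such a loss is harmless to a code length, but it gives no control over the outcome of a test.

We ask whether the *data* can be reduced. An encoder sees the pattern and stores a short message. From the message, a decoder must produce a pattern with almost the same distribution as the original, whatever the source. Any inference from the pattern can then be made from the message.

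Hayashi and Tan [11] solved this problem for regular parametric families of fixed dimension. In general, small redundancy does not imply a short message, as the two can be far apart even for a family of two distributions [12]. For patterns over unrestricted alphabets, we know of no earlier bound better than the $O(\sqrt n)$ bits of the profile.

Our statistic is simple. Divide the possible counts into windows somewhat narrower than a standard deviation, and in each window keep only the first few power sums of the counts. For example, three symbols appearing
$$a,\quad a+4,\quad a+5$$
times and three symbols appearing
$$a+1,\quad a+2,\quad a+6$$
times have the same total and the same sum of squares. If these counts lie in one window, a statistic of degree two identifies the two cases. We call the resulting classes *moment types*. We show that logarithmic degree makes every source nearly uniform on them, and that no other statistic is shorter by more than a polylogarithmic factor at any accuracy.

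Several ingredients come from earlier work. Windows on the scale of a standard deviation appear in [7], [8]. Matching moments is a standard way to make sources indistinguishable [13], and Han, Jiao, and Weissman [14] used local moments to build rate-optimal estimators of symmetric properties. Our upper bounds use Barvinok's zero-free region for permanents and his Taylor-series method [15], which we extend to allow some rows outside that region. One step of our lower bound adapts the polynomial argument used to reconstruct a sequence from its low-order moments [16], [17].

## II. Results

Throughout, $n$ exceeds a sufficiently large absolute constant, $L=\ln n$, and $\log$ is binary. The letters $c$ and $C$ denote positive absolute constants, and a tilde hides powers of $L$.

Section III defines patterns and the codes we study. Section IV proves the estimate on permanents that underlies the upper bounds.

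In Section V, we define moment types of degree $D$ and show that they have the three basic properties of ordinary types. Write $\mathcal T(\psi)$ for the class of a pattern $\psi$.

1. There are at most $\exp(Cn^{1/3}D^{4/3}L^{4/3})$ classes.
2. Every i.i.d. source is within total variation $n^22^{-D}$ of a distribution that is uniform on each class.
3. If $D\ge2\log n$, every i.i.d. source gives every pattern $\psi$ probability at most $e^{4/n}/|\mathcal T(\psi)|$.

In Section VI, we prove our main theorem. Let $B(n,k,\epsilon)$ be the least number of bits from which the pattern's distribution can be reproduced within total variation $\epsilon$, for all sources with at most $k$ symbols. For $2\le k\le\infty$, $0\le\epsilon\le1/2$, and $t=\ln(n/\epsilon)$,
$$c\min\Big\{k,\ \frac{n^{1/3}t^{4/3}}{L^{3}},\ \sqrt n\Big\}\ \le\ B(n,k,\epsilon)\ \le\ C\min\big\{kL,\ n^{1/3}t^{4/3}L^{4/3},\ \sqrt n\big\}.$$

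Both exponents in [3] thus have an operational meaning, as the two ends of one curve. Over unrestricted alphabets, constant or polynomially small error costs $\tilde\Theta(n^{1/3})$ bits. Error $\exp(-n^{\alpha})$ costs $\tilde\Theta(n^{(1+4\alpha)/3})$ bits for $0<\alpha\le1/8$, and $\Theta(\sqrt n)$ bits for $\alpha>1/8$. Zero error costs exactly the logarithm of the number of integer partitions of $n$.

In Section VII, we apply the same estimate with the roles of counts and probabilities exchanged. We show that $2^{\tilde O(n^{1/3})}$ sources approximate all pattern distributions within $1/n$, and that the distribution of length-$n$ patterns can be learned from $\tilde\Theta(n^{4/3})$ samples.

We do not determine the exact powers of $L$. Our encoder only computes integer power sums, but we do not give a polynomial-time decoder.

## III. Patterns and Faithful Codes

The *pattern* of a string replaces each symbol by the rank of its first appearance. For example, the pattern of "mississippi" is $12332332442$. Let $\Psi^n$ be the set of patterns of length $n$.

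The *multiplicities* of a pattern are the numbers of times its symbols appear, here $1,4,4,2$. Its *profile* is the multiset of multiplicities. We write $\varphi_\mu$ for the number of symbols of multiplicity $\mu$, and $\Phi^n$ for the set of profiles. By [4],
$$|\Phi^n|\le\exp\big(\pi\sqrt{2n/3}\big).$$

A *source* is a distribution $p$ on any alphabet, sampled independently. It may have a continuous part. We also write $p$ for the distribution it induces on $\Psi^n$, and $\|\cdot\|$ for total variation distance. If $p=(p_1,\dots,p_m)$ and $\psi$ has multiplicities $\mu_1,\dots,\mu_s$, then
$$p(\psi)=\sum_{\sigma}\prod_{l=1}^s p_{\sigma(l)}^{\mu_l},\tag{1}$$
where $\sigma$ ranges over the injections from $\{1,\dots,s\}$ to $\{1,\dots,m\}$. In particular, under every source or mixture of sources, the pattern is uniform given its profile.

*Lemma 1:* The distribution induced on $\Psi^n$ by any source is a limit of distributions induced by finitely supported sources.

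*Proof:* Keep the $m$ largest atoms, and split the remaining mass into $m$ equal atoms. Under the natural coupling, the two patterns agree unless two draws from the remaining mass coincide in one of the sources. This has probability at most $\binom n2(\sum_{i>m}p_i^2+1/m)$, which tends to zero. □

A *code of size $M$* consists of a randomized encoder from $\Psi^n$ to $\{1,\dots,M\}$ and a randomized decoder back to $\Psi^n$. The code is *$\epsilon$-faithful for $k$ symbols* if, for every source with at most $k$ symbols, the distribution of the output is within $\epsilon$ of that of the input. When $k=\infty$, all sources are allowed. By convexity, the same guarantee holds for mixtures of the allowed sources.

We define $B(n,k,\epsilon)$ as the least $\log M$ over these codes.

## IV. Preliminaries

### A. Poisson Sampling

Let $\operatorname{poi}(\lambda,\mu)=e^{-\lambda}\lambda^\mu/\mu!$. If $\lambda_1,\dots,\lambda_m>0$ have sum $\Lambda$, and $N_1,\dots,N_m$ have sum $n$, then
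$$\prod_i\operatorname{poi}(\lambda_i,N_i)=\operatorname{poi}(\Lambda,n)\cdot\frac{n!}{\prod_iN_i!}\prod_i\Big(\frac{\lambda_i}{\Lambda}\Big)^{N_i}.\tag{2}$$
So independent Poisson counts, conditioned on their total, are the counts of a sample from $\lambda/\Lambda$. We also use
$$\operatorname{poi}(\Lambda,n)\le\operatorname{poi}(n,n),\qquad \operatorname{poi}(n,n)\ge\frac1{3\sqrt n}.\tag{3}$$
By Bernstein's inequality, a binomial or Poisson variable $N$ with mean at most $x$ satisfies
$$\Pr(|N-EN|\ge\Delta)\le2\exp\Big(-\frac{\Delta^2}{2(x+\Delta)}\Big).\tag{4}$$

### B. Permanents With Matching Moments

*Theorem 2 (Barvinok [15, Theorem 1.3]):* If every entry $z_{il}$ of a square complex matrix satisfies $|z_{il}-1|\le1/2$, then its permanent is nonzero. □

Call a real number $\theta$ *large* if $|\theta|>1/5$.

*Lemma 3:* Let $\theta\in\mathbb R^s$, and let $V$ be the sum of $|\theta_i|$ over its large coordinates. If $u,v\in[0,1]^s$ satisfy $\sum_lu_l^r=\sum_lv_l^r$ for $1\le r\le D$, then
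$$\big|\ln\operatorname{per}(e^{\theta_iu_l})-\ln\operatorname{per}(e^{\theta_iv_l})\big|\le(2s+e^{7V})\,2^{-D}.$$

*Proof:* For complex $z$, let
$$F_u(z)=\frac1{s!}\operatorname{per}(e^{z\theta_iu_l}).$$
Define $G_u$ in the same way, with every large $\theta_i$ replaced by $0$.

The coefficient of $z^r$ in either function is a symmetric polynomial of degree $r$ in $u$. It is therefore a function of $\theta$ and the first $r$ power sums of $u$. Hence $F_u$ and $F_v$ have the same Taylor coefficients through order $D$, as do $G_u$ and $G_v$.

For $|z|\le2$, the entries defining $G_u$ are within $e^{2/5}-1<1/2$ of $1$. By Theorem 2, $G_u$ has an analytic logarithm on this disk, with $\ln G_u(0)=0$ and real part at most $s\ln(3/2)$. By the Borel–Carathéodory inequality, its $r$th Taylor coefficient has modulus at most $2s\ln(3/2)\,2^{-r}\le s2^{-r}$. The same holds for $v$, so
$$|\ln G_u(1)-\ln G_v(1)|\le2s\,2^{-D}.\tag{5}$$

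Next we bound $H_u=F_u/G_u$. Fix $|z|\le2$, and let $b\le5V$ be the number of large coordinates. In the matrix defining $F_u(z)$, replace the entries of each large row by
$$1+\zeta\,e^{-2|\theta_i|}e^{z\theta_iu_l}.$$
The permanent, divided by $s!$, becomes a polynomial in $\zeta$ of degree at most $b$. Its constant coefficient is $G_u(z)$, and its coefficient of $\zeta^b$ is $e^{-2V}F_u(z)$. By Theorem 2, it has no root with $|\zeta|\le1/2$. Either $F_u(z)=0$, or the product of its $b$ roots has modulus at least $2^{-b}$. In both cases
$$|H_u(z)|\le2^be^{2V}\le e^{6V}.$$

The same bound holds for $H_v$, and $H_u-H_v$ vanishes to order $D+1$ at the origin. By Schwarz's lemma,
$$|H_u(1)-H_v(1)|\le e^{6V}2^{-D}.$$
At $z=1$ all entries are positive, and those in a large row $i$ are at least $e^{-|\theta_i|}$. Thus $H_u(1),H_v(1)\ge e^{-V}$, and
$$|\ln H_u(1)-\ln H_v(1)|\le e^{7V}2^{-D}.$$
Adding (5) proves the lemma. □

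## V. Moment Types

### A. Definition and Number

Divide the positive integers into consecutive *windows* $I_j=\{a_j,\dots,a_j+w_j\}$, where
$$a_1=1,\qquad w_j=\Big\lfloor\sqrt{a_j/(300L)}\Big\rfloor,\qquad a_{j+1}=a_j+w_j+1.$$
We consider only the windows with $a_j\le n$. There are at most $n$ of them.

For an integer $D\ge1$, the *moment type of degree $D$* of a pattern is the array
$$S_{j,r}=\sum_{\mu\in I_j}\varphi_\mu\,(\mu-a_j)^r,\qquad 0\le r\le D,$$
with $0^0=1$. It is a fixed linear function of the $\varphi_\mu$. Let $\mathcal T(\psi)$ be the set of patterns with the same moment type as $\psi$, and let $M_D$ be the number of moment types.

*Theorem 4:* For all $D\ge1$,
$$\log M_D\le C\min\{n^{1/3}D^{4/3}L^{4/3},\ \sqrt n\}.$$

*Proof:* The second bound holds because the profile determines the moment type.

For the first, $a_{j+1}\le3a_j$ and $a_{j+1}-a_j\ge\sqrt{a_j/(300L)}$, so
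$$\sqrt{a_{j+1}}-\sqrt{a_j}\ge\frac1{48\sqrt L}.$$
For $x\ge1$, there are therefore $O(\sqrt{Lx})$ windows with $a_j\le x$. Since $0\le S_{j,r}\le n^{r+1}$, each is described by $O(D^2L)$ bits. At most $n/x$ multiplicities lie in the other windows, and we list them using $O(L)$ bits each. Hence
$$\log M_D\le C\big(D^2L\sqrt{Lx}+nL/x\big).$$
Take $x=(n/(D^2\sqrt L))^{2/3}$. If this is less than $1$, the first bound exceeds the second and there is nothing to prove. □

### B. Near Uniformity

By Lemma 1, it suffices in this subsection and the next to treat finitely supported sources. It is convenient to allow any positive vector $\lambda=(\lambda_1,\dots,\lambda_m)$, with sum $\Lambda$, to represent the source $\lambda/\Lambda$.

The *allocation* $\alpha$ of a sample specifies, for each symbol $i$, the window $\alpha(i)$ containing its count. We put $\alpha(i)=0$ if the count lies in no window, as when the symbol does not appear. Let $W_\lambda(\psi,\alpha)$ be $\operatorname{poi}(\Lambda,n)$ times the probability that a sample of length $n$ has pattern $\psi$ and allocation $\alpha$.

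This quantity is zero unless $|\alpha^{-1}(j)|=S_{j,0}$ for every window $j$. In that case, grouping the terms of (1) gives
$$W_\lambda(\psi,\alpha)=\frac{e^{-\Lambda}}{n!}\prod_j\operatorname{per}\big(\lambda_i^{\mu_l}\big)_{\alpha(i)=j,\ \mu_l\in I_j}.\tag{6}$$

Define the *tilt* of symbol $i$ in window $j$ as
$$\theta_{ij}=w_j\ln(\lambda_i/a_j).$$
Let $V_\lambda(\alpha)$ be the sum of $|\theta_{i,\alpha(i)}|$ over the symbols with $\alpha(i)\ne0$ whose tilt $\theta_{i,\alpha(i)}$ is large.

*Lemma 5:* If $\psi$ and $\psi'$ have the same moment type, then
$$W_\lambda(\psi',\alpha)\ge e^{-\delta}\,W_\lambda(\psi,\alpha),\qquad\text{where }\ \delta=3n\,e^{7V_\lambda(\alpha)}\,2^{-D}.$$

*Proof:* The two quantities vanish together. Otherwise, for $\mu_l\in I_j$ put $u_l=(\mu_l-a_j)/\max(w_j,1)\in[0,1]$. Then
$$\lambda_i^{\mu_l}=\lambda_i^{a_j}\,a_j^{\mu_l-a_j}\,e^{\theta_{ij}u_l}.$$
The $j$th permanent in (6) is thus
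$$a_j^{S_{j,1}}\prod_{\alpha(i)=j}\lambda_i^{a_j}\cdot\operatorname{per}(e^{\theta_{ij}u_l}).$$
Only the last factor can differ between $\psi$ and $\psi'$, and Lemma 3 applies to it. There are at most $n$ windows, and they contain at most $n$ multiplicities in all. The errors therefore sum to at most $(2n+ne^{7V_\lambda(\alpha)})2^{-D}$. □

A large tilt means that a symbol's count is far from its mean. The next lemma shows that this is rare enough to pay for the factor $e^{7V}$.

*Lemma 6:* If $\theta_{ij}$ is large, then for all $\mu\in I_j$,
$$e^{7|\theta_{ij}|}\operatorname{poi}(\lambda_i,\mu)\le\lambda_in^{-3}\operatorname{poi}(a_j,\mu).$$

*Proof:* Drop the subscripts and let $y=\ln(\lambda/a)$, so that $\theta=wy$. As $\theta\ne0$, we have $w\ge1$. Now
$$\ln\frac{\operatorname{poi}(\lambda,\mu)}{\operatorname{poi}(a,\mu)}=-a(e^y-1-y)+(\mu-a)y\le-a(e^y-1-y)+|\theta|.$$
For all real $y$, $e^y-1-y\ge\frac13\min(y^2,|y|)$. Since $a\ge300Lw^2$ and $|\theta|>1/5$,
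$$a(e^y-1-y)\ge100L\min(\theta^2,w|\theta|)\ge20L|\theta|\ge3L+9|\theta|.$$
The lemma follows because $\ln\lambda\ge y\ge-|\theta|$. □

Let $\bar p(\psi)=p(\mathcal T(\psi))/|\mathcal T(\psi)|$ be the distribution obtained by averaging $p$ over each class.

*Theorem 7:* For every source $p$ and every $D\ge1$,
$$\|p-\bar p\|\le n^2\,2^{-D}.$$

*Proof:* Let $\lambda=np$, and let $p(\psi,\alpha)$ be the joint probability of a pattern and an allocation. By Lemma 5, the average of $p(\cdot,\alpha)$ over $\mathcal T(\psi)$ is at least $(1-\delta)\,p(\psi,\alpha)$. Summing the deficits over $\psi$ and $\alpha$ gives
$$\|p-\bar p\|\le3n\,2^{-D}\,E\,e^{7V_\lambda(\alpha)}.$$

If the counts are instead independent Poisson variables with means $\lambda_i$, the $\alpha(i)$ are independent. By Lemma 6, the expectation is then at most
$$\prod_i\Big(1+\sum_j\lambda_in^{-3}\Big)\le e^{1/n}.$$
By (2) and (3), conditioning on a total of $n$ increases it by a factor of at most $3\sqrt n$. Hence $\|p-\bar p\|\le12n^{3/2}2^{-D}\le n^22^{-D}$. □

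### C. Maximum Probabilities

Theorem 7 allows an exceptional set of patterns for each source. The next bound has no exceptions.

*Theorem 8:* For every source $p$ and every $\psi\in\Psi^n$,
$$p(\psi)\le\frac{\exp(n^{-1}+3n2^{-D})}{|\mathcal T(\psi)|}.$$

*Proof:* Let $\lambda=np$. For an allocation $\alpha$, let $O(\alpha)$ be the set of pairs $(i,\alpha(i))$ with large tilt. Fix a possible value $O$ of this set, and form $\lambda^O$ by replacing $\lambda_i$ with $a_j$ for each $(i,j)\in O$.

Suppose that $O(\alpha)=O$. For $(i,j)\in O$, every term in the expansion of (6) contains a factor $e^{-\lambda_i}\lambda_i^\mu$ with $\mu\in I_j$. Lemma 6 therefore gives
$$W_\lambda(\psi,\alpha)\le W_{\lambda^O}(\psi,\alpha)\prod_{(i,j)\in O}\lambda_in^{-3}.$$
Moreover, $V_{\lambda^O}(\alpha)=0$. By Lemma 5 and (3),
$$\sum_{\alpha:\,O(\alpha)=O}W_{\lambda^O}(\psi,\alpha)\le\frac{e^{3n2^{-D}}}{|\mathcal T(\psi)|}\sum_{\psi'\in\mathcal T(\psi)}\sum_\alpha W_{\lambda^O}(\psi',\alpha)\le\frac{e^{3n2^{-D}}\operatorname{poi}(n,n)}{|\mathcal T(\psi)|}.$$

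Finally,
$$\sum_O\prod_{(i,j)\in O}\lambda_in^{-3}\le\prod_{i,j}(1+\lambda_in^{-3})\le e^{1/n},$$
and $\sum_\alpha W_\lambda(\psi,\alpha)=\operatorname{poi}(n,n)\,p(\psi)$. The theorem follows. □

### D. Consequences

The usual type arguments now apply. Recall that the *average redundancy* of a collection of distributions is $\inf_q\sup_p\mathrm{KL}(p\|q)$.

*Corollary 9:* Let $D=\lceil4\log n\rceil$, so that $\log M_D=O(n^{1/3}L^{8/3})$.

(a) Every randomized procedure that acts on the pattern can be replaced by one that acts on the moment type. Under every source, their output distributions are within $n^{-2}$.

(b) The distribution $q(\psi)=1/(M_D|\mathcal T(\psi)|)$ satisfies $p(\psi)\le2M_D\,q(\psi)$ for all sources and patterns. Under every source, with probability at least $1-1/n$,
$$-1\le\log\frac1{p(\psi)}-\log|\mathcal T(\psi)|\le\log(nM_D).$$

(c) For every collection of sources, the average redundancies of the pattern and of the moment type differ by $O(L/n)$.

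*Proof:* For (a), apply the procedure to a uniformly random member of the class, and use Theorem 7.

In (b), the first claim and the left inequality follow from Theorem 8. The right inequality fails only when $p(\psi)<q(\psi)/n$, and such patterns have total probability at most $1/n$.

For (c), the type's redundancy is no larger, by data processing. Conversely, extend any distribution on types uniformly within each class. This increases its divergence from $p$ by $\mathrm{KL}(p\|\bar p)$. In nats,
$$\mathrm{KL}(p\|\bar p)\le\sum_{p>\bar p}\Big(\bar p\ln\frac p{\bar p}+(p-\bar p)\ln\frac p{\bar p}\Big)\le\|p-\bar p\|\,(1+nL),$$
because $p/\bar p\le|\Psi^n|\le n^n$. □

Part (b) recovers the $\tilde O(n^{1/3})$ worst-case redundancy of [8] by the same counting argument that gave $O(\sqrt n)$ in [3].

## VI. The Size of Faithful Codes

*Theorem 10:* Let $2\le k\le\infty$, $0\le\epsilon\le1/2$, and $t=\ln(n/\epsilon)$, with $t=\infty$ if $\epsilon=0$. Then
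$$c\min\Big\{k,\ \frac{n^{1/3}t^{4/3}}{L^{3}},\ \sqrt n\Big\}\le B(n,k,\epsilon)\le C\min\big\{kL,\ n^{1/3}t^{4/3}L^{4/3},\ \sqrt n\big\}.$$

The upper bound is proved in Section VI-A, and the lower bound in Sections VI-B to VI-D.

### A. Upper Bound

Store the moment type of degree $D=\lceil\log(n^2/\epsilon)\rceil\le4t$, and output a uniformly random member of its class. The output has distribution $\bar p$, so Theorems 4 and 7 give the middle bound.

Storing the profile instead gives zero error. There are $2^{O(\sqrt n)}$ profiles, and at most $(n+1)^k$ of them have $k$ or fewer symbols. This gives the other two bounds.

### B. A General Lower Bound Technique

Fix an integer $K$ with $2\le K\le\min(k,n)$, and a code of size $M$ that is $\epsilon$-faithful for $K$ symbols. We may assume that the decoder never outputs more than $K$ distinct symbols, since replacing such outputs by a fixed pattern does not increase the error.

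Represent a profile by its sorted multiplicities $\nu_1\le\dots\le\nu_K$, padded with zeros. Draw a source uniformly from the simplex on $K$ symbols, and let $P$ be the resulting mixture. Let $\psi\sim P$ be the input to the code and $\psi'$ its output, with profiles $\nu$ and $\nu'$.

Under $P$, the vector of counts $(N_1,\dots,N_K)$ is uniform over the $\binom{n+K-1}{K-1}$ possibilities. Hence every profile has probability at most
$$\frac{K!\,(K-1)!}{n^{K-1}}\le\Big(\frac{K^2}n\Big)^{K-1}.\tag{7}$$
Also, for integers $0\le x\le n$,
$$\Pr(N_1\ge x)=\prod_{j=1}^{K-1}\frac{n-x+j}{n+j}\le e^{-xK/(4n)}.$$
Setting $X=\lceil8nL/K\rceil\le9nL/K$, we obtain
$$\Pr(\nu_K\ge X)\le1/n.\tag{8}$$

Call a set of profiles *$g$-thin* if any two of its members differ by at most $g$ in the first coordinate where they differ.

*Lemma 11:* Suppose that each profile $\nu'$ is assigned a $g$-thin set $\mathcal A(\nu')$, and that
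$$\Pr(\nu\in\mathcal A(\nu'))\ge\frac14,\qquad K^2(g+1)\le\frac n{16}.$$
Then $\log M\ge K$.

*Proof:* In a $g$-thin set, each coordinate has at most $g+1$ possible values once the preceding ones are fixed. The last coordinate is determined by the total. So the set has at most $(g+1)^{K-1}$ members, and by (7) its probability is at most $16^{-(K-1)}$.

Bound every transition probability of the encoder by $1$. Each message then contributes at most $16^{-(K-1)}$ to $\Pr(\nu\in\mathcal A(\nu'))$. Thus $M\ge16^{K-1}/4\ge2^K$. □

### C. Constant Error

*Lemma 12:* If $\epsilon\le1/2$ and $K\le cn^{1/3}L^{-2/3}$, then $\log M\ge K$.

*Proof:* Under the uniform prior, $\Pr(p_1>x)=(1-x)^{K-1}$ for $0\le x\le1$. So $\max_inp_i\le X$ except with probability $n^{-3}$.

Fix such a source and let $\Delta=4\sqrt{XL}\le X$. By (4), all counts are within $\Delta$ of their means except with probability $2n^{-3}$. Sorting does not increase the maximum distance, so $\nu$ is then within $\Delta$ of the sorted vector $np$ in every coordinate. By faithfulness, the same is true of $\nu'$ except with probability $\epsilon+2n^{-3}$.

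The set
$$\mathcal A(\nu')=\{\nu:\max_j|\nu_j-\nu_j'|\le2\Delta\}$$
thus contains $\nu$ with probability at least $1/4$. It is $g$-thin with $g=4\Delta\le48L\sqrt{n/K}$, and Lemma 11 applies when $c$ is small enough. □

### D. Small Error

When $\epsilon$ is small, a faithful code must preserve likelihood ratios very accurately. We show that suitable likelihood ratios determine local moments of the counts, and that these moments confine the profile to a thin set.

*Lemma 13:* Let $f$ be a function on patterns with values in $[0,1]$. If $fP$ is a positive multiple of a mixture of sources on $K$ symbols, then
$$E\big(f(\psi)-f(\psi')\big)^2\le3\epsilon.$$

*Proof:* Write $fP=ZQ$, where $Q$ is a mixture and $Z\le1$. Faithfulness for $Q$ gives
$$E[f(\psi)f(\psi')]\ge Z(E_Qf-\epsilon)\ge Ef(\psi)^2-\epsilon.$$
Faithfulness for $P$ gives $Ef(\psi')^2\le Ef(\psi)^2+\epsilon$. Expanding the square proves the lemma. □

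Let $\beta=X^{-1/2}$. For each integer $a$ with $0\le a\le\min(n,X-1)$, define
$$y_a=\frac{a+1}{1+\beta},\qquad h_a(\mu)=\frac{\operatorname{poi}(y_a,\mu)}{2\operatorname{poi}(y_a,a)}.$$
For $\mu\ge a$, the ratio $h_a(\mu+1)/h_a(\mu)=y_a/(\mu+1)$ is at most $1/(1+\beta)\le e^{-\beta/2}$. For $1\le s\le a$,
$$2h_a(a-s)=\prod_{l=1}^s(1+\beta)\Big(1-\frac l{a+1}\Big)\le\exp\Big(s\beta-\frac{s^2}{2(a+1)}\Big)\le e^{1/2}.$$
Consequently,
$$0\le h_a\le1,\qquad h_a(a)=\tfrac12,\qquad h_a(\mu)\le\tfrac12e^{-\beta(\mu-a)/2}\quad\text{for }\mu\ge a.\tag{9}$$

Let $e_r$ denote the $r$th elementary symmetric polynomial. For $1\le r\le K$, put
$$f_{a,r}(\nu)=\binom Kr^{-1}e_r\big(h_a(\nu_1),\dots,h_a(\nu_K)\big)\in[0,1].$$

*Lemma 14:* The measure $f_{a,r}P$ is a positive multiple of a mixture of sources on $K$ symbols.

*Proof:* Set $\lambda_1=\dots=\lambda_r=y_a$, and integrate (2) over $\lambda_{r+1},\dots,\lambda_K\in(0,\infty)$ with respect to Lebesgue measure. Since $\int_0^\infty\operatorname{poi}(\lambda,\mu)\,d\lambda=1$, the left side becomes a constant times $\prod_{i\le r}h_a(N_i)$. The right side is a positive combination of multinomial distributions.

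The average of $\prod_{i\le r}h_a(N_i)$ over the arrangements of $\nu$ is $f_{a,r}(\nu)$, while $P(\nu)$ is proportional to the number of arrangements. So this combination gives $\nu$ a weight proportional to $f_{a,r}(\nu)P(\nu)$. Both measures are uniform on patterns given the profile, so they are proportional on patterns too. □

*Lemma 15:* Suppose that $20L^{3/2}\le t<\infty$. If
$$K\le c\min\{\sqrt n,\ n^{1/3}t^{4/3}L^{-3}\},$$
then $\log M\ge K$.

*Proof:* Let
$$d=\lfloor t/(10L)\rfloor,\qquad\eta=n^{-2d}.$$
Then $d\ge t/(20L)\ge\sqrt L$ and $\epsilon\le n^{1-10d}$.

Let $\mathcal A(\nu')$ consist of the profiles $\nu$ with $\nu_K<X$ for which
$$|f_{a,r}(\nu)-f_{a,r}(\nu')|\le\eta\quad\text{for all }a\text{ and }r.$$
By Lemmas 13 and 14 and Markov's inequality, each of these at most $(n+1)K$ inequalities fails with probability at most $3\epsilon/\eta^2\le3n^{-5}$. Together with (8), this gives $\Pr(\nu\in\mathcal A(\nu'))\ge1/4$.

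We claim that $\mathcal A(\nu')$ is $g$-thin for
$$g=L^2\sqrt X/d^2.$$
Suppose otherwise. Then two members $\nu$ and $\tilde\nu$ agree before some coordinate $j$, and satisfy $\nu_j=a$ and $\tilde\nu_j>a+g$. Let $e_r$ and $\pi_r$ be the elementary symmetric polynomials and power sums of the numbers $h_a(\nu_i)$, with $e_r=0$ for $r>K$. Define $\tilde e_r$ and $\tilde\pi_r$ likewise from $\tilde\nu$.

*The power sums are close.* We have $|e_r-\tilde e_r|\le2\eta K^r$, $e_r\le K^r$, and $\tilde\pi_r\le K$. Newton's identities state that
$$\pi_r=\sum_{i=1}^{r-1}(-1)^{i-1}e_i\pi_{r-i}+(-1)^{r-1}re_r.$$
They imply that $b_r=|\pi_r-\tilde\pi_r|/(2\eta K^r)$ satisfies $b_r\le\sum_{i<r}b_i+2r-1$. By induction $b_r\le4^r$, so
$$|\pi_r-\tilde\pi_r|\le2\eta(4K)^r\le2\eta n^r.\tag{10}$$

Let $T_d$ be the Chebyshev polynomial of degree $d$, and put
$$\gamma=\frac{L^2}{2d^2},\qquad R(x)=T_d(2e^\gamma x),\qquad \Gamma=\sum_{i=1}^K\Big(R(h_a(\nu_i))-R(h_a(\tilde\nu_i))\Big).$$
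The absolute values of the coefficients of $T_d$ sum to at most $3^d$. Also, $e^{\gamma d}\le n^{d/2}$ because $d^2\ge L$. By (10),
$$|\Gamma|\le6^dn^{d/2}\cdot2\eta n^d=2\cdot6^dn^{-d/2}<1.$$

*The polynomial separates the two profiles.* The terms of $\Gamma$ with $i<j$ vanish. For $i\ge j$, we have $\tilde\nu_i>a+g$. Since $\beta g/2=\gamma$, (9) gives $2e^\gamma h_a(\tilde\nu_i)\le1$, and so $R(h_a(\tilde\nu_i))\le1$.

On the other hand, $R\ge-1$ on $[0,\infty)$. Using $e^\gamma\ge\cosh\sqrt{2\gamma}$, we also have
$$R(h_a(\nu_j))=T_d(e^\gamma)\ge\cosh\big(d\sqrt{2\gamma}\big)=\cosh L\ge n/2.$$
Hence $\Gamma\ge n/2-2K>1$. This contradiction proves the claim.

It remains to check the second condition of Lemma 11. For small enough $c$, we have $K^2\le n/32$ and
$$K^2g\le\frac{3K^{3/2}L^{5/2}\sqrt n}{d^2}\le\frac{1200\,K^{3/2}L^{9/2}\sqrt n}{t^2}\le\frac n{32}.$$
The lemma follows. □

*Proof of the lower bound in Theorem 10:* If $t<20L^{3/2}$, then $n^{1/3}t^{4/3}L^{-3}=O(n^{1/3}/L)$, and we use Lemma 12. If $20L^{3/2}\le t<\infty$, we use Lemma 15. In each case, take the largest permitted $K\le k$, which is at least $2$ for large $n$. A code with zero error is also $e^{-n}$-faithful, which covers the remaining case. □

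### E. Zero Error

*Theorem 16:* $B(n,\infty,0)=\log|\Phi^n|$.

*Proof:* Storing the profile attains this value. For the converse, take $K=n$, so that $P$ is positive on all of $\Psi^n$. Let $(\psi,\psi')$ be any input–output pair of positive probability. For a source $q$ on $n$ symbols, apply Lemma 13 to a small multiple of $q/P$. This gives
$$q(\psi)/P(\psi)=q(\psi')/P(\psi').$$

Since this holds for every $q$, the homogeneous polynomials (1) for $\psi$ and $\psi'$ are proportional. Such polynomials share a monomial only when the profiles are equal. So the code always reproduces the profile, and it needs a separate message for each. □

## VII. Learning the Pattern Distribution

A permanent is unchanged by transposition. Lemma 3 therefore also shows that a pattern's distribution depends mainly on local moments of the source.

### A. Types of Sources

*Theorem 17:* There is a set of $\exp(O(n^{1/3}L^{8/3}))$ sources such that the distribution induced on $\Psi^n$ by any source is within $1/n$ of that induced by a member of the set.

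*Proof:* For a positive vector $\lambda$, let $\Pi_\lambda$ be the distribution of the multiset of nonzero values among independent Poisson counts with means $\lambda_i$. By (2) and (3), finitely supported sources $p$ and $q$ satisfy, on $\Psi^n$,
$$\|p-q\|\le3\sqrt n\,\|\Pi_{np}-\Pi_{nq}\|.\tag{11}$$
We assign a signature to each such source, and show that equal signatures make the right side small.

*Rounding.* Start with $\lambda=np$. Let $\Lambda_0$ be the sum of the entries below $n^{-3}$, and replace those entries by $\lfloor\Lambda_0n^3\rfloor$ copies of $n^{-3}$. Both before and after the replacement, these entries contribute a Poisson number of singletons, up to an error of $\sum\lambda_i^2\le n^{-2}$. The two Poisson means differ by at most $n^{-3}$.

Next round each $\ln\lambda_i$ down to the grid $-3L+n^{-3}\mathbb Z$. This lowers the sum of the entries by at most $n^{-2}$. Altogether, $\Pi_\lambda$ changes by at most $4n^{-2}$. There are now at most $n^4$ entries, each with a grid index between $0$ and $n^4$.

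*Signatures.* Divide the grid from $-3L$ upward into consecutive windows. A window that starts at $\ln a$ contains the grid points in $[\ln a,\ln a+\gamma]$, where
$$\gamma=\frac1{300\sqrt{L(a+L)}}.$$
There are $O(L^2)$ windows with $a\le L$. After that, $\sqrt a$ increases by at least $c/\sqrt L$ from one window to the next. For $x=(n/L^{5/2})^{2/3}$, there are thus $O(\sqrt{Lx})$ windows with $a\le x$.

For each of these, record the power sums of the entries' grid indices, of degrees $0$ through $D=\lceil7\log n\rceil$. Record the at most $n/x$ remaining entries exactly. As in Theorem 4, this signature takes $O(n^{1/3}L^{8/3})$ bits.

*Equal signatures.* Consider two rounded vectors with the same signature, and a window with $a\le x$ containing $s\ge1$ entries of each. Write the entries as $ae^{\gamma u_i}$ and $ae^{\gamma v_i}$. Then $u,v\in[0,1]^s$ have the same first $D$ power sums.

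Under the first vector, the probability that these $s$ counts form the multiset $\{\mu_1,\dots,\mu_s\}$, zeros included, is
$$A(\mu)\,A'(u)\,\operatorname{per}(e^{\theta_lu_i}),\qquad\theta_l=\gamma(\mu_l-a).$$
Here $A$ does not depend on $u$, and $A'$ does not depend on $\mu$. The same formula holds with $v$.

Call the multiset *regular* if no $\theta_l$ is large, that is, if $|\mu_l-a|\le60\sqrt{L(a+L)}$ for all $l$. Each mean is at most $2a$ and is within $\sqrt a$ of $a$. By (4) with $\Delta=50\sqrt{L(a+L)}$, the multiset is irregular with probability at most $2sn^{-20}$ under either vector.

On regular multisets, Lemma 3 shows that the ratio of the two probabilities is constant up to a factor $e^{\pm\delta}$, where $\delta=3sn^{-7}$. The two distributions, conditioned on regularity, are therefore within $2\delta$. Without conditioning, they are within $7sn^{-7}$.

Different windows are independent, so summing over them gives a distance of at most $7n^{-3}$. Including the rounding errors, sources with the same signature satisfy $\|\Pi_{np}-\Pi_{nq}\|\le9n^{-2}$. By (11), $\|p-q\|\le27n^{-3/2}$. Choose one source for each signature that occurs, and use Lemma 1 for general sources. □

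### B. Sample Complexity

Suppose that we observe $n'$ samples and must estimate the distribution of length-$n$ patterns. Using the empirical distribution as the source requires $n'$ of order at least $n^2$. Indeed, if the true source is continuous, resampling from fewer points creates repetitions that the source never produces. The correct exponent is $4/3$.

*Theorem 18:* For every $n'\ge n$, there is an estimator that takes $n'$ samples and outputs a source $\hat p$ such that, for every source $p$, on $\Psi^n$,
$$E\|\hat p-p\|\le\frac3n+C\sqrt{\frac{n^{4/3}L^{8/3}}{n'}}.$$
Conversely, any estimator of the distribution on $\Psi^n$ with expected error at most $1/16$ for every source needs $n'\ge cn^{4/3}L^{-1/3}$ samples.

*Proof:* We use the minimum-distance estimate [18, Ch. 6]. Given $M$ candidate distributions and $m$ independent draws from an unknown one, it selects a candidate whose expected distance is at most three times the best candidate's distance plus $C\sqrt{\ln(2M)/m}$. Split the sample into $m=\lfloor n'/n\rfloor$ blocks of length $n$, take their patterns, and use the candidates of Theorem 17. This proves the upper bound.

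For the converse, let $b=\lfloor c(n/L)^{1/3}\rfloor$, $Z=b(6b+1)$, and $\rho=8/(b\sqrt n)$. For large $n$, $\rho\le1/(4Z)$. For $\omega\in\{0,1\}^b$, define a source on $2b$ symbols by
$$p^\omega_{2j-1}=\frac{2b+2j-1}Z-\omega_j\rho,\qquad p^\omega_{2j}=\frac{2b+2j}Z+\omega_j\rho,\qquad1\le j\le b.$$
These probabilities lie in $[1/(4b),1/b]$ and increase in steps of at least $1/(2Z)$. Apply (4) with $\Delta=n/(4Z)$. If $c$ is small enough, the counts in a sample of length $n$ are in increasing order except with probability $1/n$. In that case the pattern reveals the labeled counts.

By the Varshamov–Gilbert bound [19, Lemma 2.9], there are at least $2^{b/8}$ vectors $\omega$ at pairwise Hamming distance at least $b/8$. For any two of them,
$$\sum_i\Big(\sqrt{p_i^\omega}-\sqrt{p_i^{\omega'}}\Big)^2\ge\frac{\rho^2b^2}{16}=\frac4n.$$
The Hellinger affinity of their length-$n$ samples is thus at most $e^{-2}$. Their pattern distributions are consequently at distance at least $1-e^{-2}-2/n>1/2$.

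An estimator with expected error at most $1/16$ has error at most $1/4$ with probability at least $3/4$, and it then identifies $\omega$. But the divergence between two of these sources is at most $8b^2\rho^2=512/n$ nats per sample. Fano's inequality gives
$$\frac{512\,n'}n+\ln2\ge\frac34\cdot\frac b8\ln2,$$
and hence $n'\ge cn^{4/3}L^{-1/3}$. □
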